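# Comparing vehicular traffic states by coordinates: on every finite road network $W_p$ is equivalent to an $L^p$-distance

Claude

*Autonomous unpublished manuscript*

**Summary.** On a single road, the Wasserstein distance $W_p$ between two traffic states is the $L^p$-distance between the ordered positions of their vehicles. We ask how much of this survives on a finite connected network with $N$ roads. For every $1\le p<\infty$, we give the states of fixed total mass coordinates in $L^p$ whose distance equals $W_p$ up to a factor $C_pN^3$. The factor is independent of the road lengths and of the number of vehicles, no lower bound on the density is needed, and the same coordinates serve the microscopic and the macroscopic scale. We also show that such coordinates can be chosen independently of $p$ if and only if the network, with road directions ignored, has no cycle.

**Abbreviations:** FtL, Follow-the-Leader; LWR, Lighthill–Whitham–Richards.

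## 1 Introduction

The subject of this paper is the distance between traffic states on a road network. We want to know whether it can be read off from coordinates, computed from each state separately, with an accuracy that does not deteriorate as the number of vehicles grows.

On a single road it can. Cristiani and Saladino [1] compared two runs of the FtL model through the $\ell^p$-distance between vehicle positions. They showed that this distance equals $W_p$ and that, under suitable assumptions on the data, it tends to the Wasserstein distance between the corresponding LWR solutions. They also showed that on a network vehicles can change order, so that the two distances may stay apart even in the limit. On networks, Briani et al. [2] compute the Wasserstein distance by solving a linear program for each pair of states. One is left wondering whether other coordinates could replace the ordered positions. In geometric terms, does the $p$-Wasserstein space over a network admit a bi-Lipschitz embedding into $L^p$?

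For $p=1$ the distance comes from a norm and the question is easy. Explicit formulations were given by Cabrelli and Molter [3] for a ring, by Evans and Matsen [4] for trees, and by Treleaven and Frazzoli [5] for road networks.

For $p>1$ the closest results concern the ring. Delon et al. [6] expressed $W_p$ as the distance between quantile functions, minimized over a shift of their argument. Díaz Martín et al. [7] fixed the shift by means of a reference measure, obtaining a distance which agrees with $W_p$ when one of the two states is the reference. Gomes et al. [8] showed that the quadratic Wasserstein space of the ring is not flat. To our knowledge, no bi-Lipschitz embedding into $L^p$ has been published for $p>1$ and a network containing a cycle.

In higher dimension there are negative results. Naor and Schechtman [9] proved that $W_1$ on the plane does not embed into $L^1$, and Andoni et al. [10] proved that for $p>1$ the distance $W_p$ on $\mathbb R^3$ embeds into no $L^q$ with $q<\infty$. Letrouit and Mérigot [11] obtained bi-Hölder embeddings under moment bounds.

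Here we answer the question positively for every finite connected network and every finite $p$. The difficulty is that mass can circulate around cycles, so the numbering of the vehicles on each road is known only up to a shift. Taking a quotient by shifts can destroy embeddability, as Khot and Naor [12] showed, and for general $p$ there is no Plancherel theorem to diagonalize the shift. Our main tool is a nonlinear substitute for it. We fill the gaps between vehicles up to a sequence of density levels, and from the result we extract an *amplitude*, which the shift does not affect, and a *phase*, which it translates. This transform preserves $L^p$-distances up to constants. The coordinates are then built from combinations of phases in which the shifts cancel.

The plan is the following. Section 2 collects the ingredients and Section 3 states the results. Section 4 constructs coordinates on a single road with unknown shift. Section 5 passes to networks and discusses the role of cycles. Section 6 draws some conclusions.

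## 2 Ingredients

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$, and $a\approx b$ if also $b\lesssim a$. The symbol $\|\cdot\|$ denotes the $L^p$ norm on the measure space at hand. A countable family of functions is regarded as one function on the disjoint union of their domains.

### 2.1 Networks and flows

A network $\mathcal N$ is a finite connected graph with $N\ge1$ oriented roads and $V\le N+1$ junctions. Loops and parallel roads are allowed. Road $e$ is identified with $[0,L_e]$, where $L_e>0$. As in [1], $\mathcal D_{\mathcal N}$ is the shortest-path distance. Directions are ignored when speaking of distances, connectedness and cycles.

For a set $J$ of junctions, let $\partial J$ be the set of roads with exactly one end in $J$. Put $\epsilon_{J,e}=1$ if $e\in\partial J$ leaves $J$, and $\epsilon_{J,e}=-1$ if it enters $J$. The net outflow of $\theta\in\mathbb R^N$ from $J$ is
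$$\theta(J):=\sum_{e\in\partial J}\epsilon_{J,e}\,\theta_e .$$
It is additive over disjoint sets. We call $\theta$ a *circulation* if all its net outflows vanish.

Let $T$ be a spanning tree. For $e\in T$, let $J_e$ be the component of $T\setminus\{e\}$ from which $e$ starts. Put $\theta^T_e:=\theta(J_e)$ for $e\in T$ and $\theta^T_e:=0$ otherwise. Then $\theta-\theta^T$ is a circulation. If $T$ maximizes (minimizes) the sum of some weights on the roads, then $e$ has the largest (smallest) weight in $\partial J_e$.

### 2.2 Traffic states and Wasserstein distance

Fix a total mass $M>0$. A *traffic state* is a nonnegative Borel measure on $\mathcal N$ of mass $M$, and $\mathcal P$ is the set of all states. It contains the macroscopic states $\rho\,dx$ and the microscopic states $\pi[\mathbf y]:=\frac Mn\sum_{i=1}^n\delta_{y_i}$. We set
$$W_p(\mu,\nu)^p:=\min_\gamma\int\mathcal D_{\mathcal N}(x,y)^p\,d\gamma(x,y),$$
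where $\gamma$ ranges over the plans with marginals $\mu$ and $\nu$. This distance metrizes weak convergence. On an interval the monotone rearrangement is optimal, so $W_p$ is the $L^p$-distance between quantile functions [13].

The set $\mathcal P_0$ of finitely supported states with no mass at junctions is dense in $\mathcal P$.

### 2.3 Cumulative counts and profiles

A *profile* on a road of length $L$ is a nondecreasing step function $X:\mathbb R\to[0,L]$ with finitely many jumps, equal to $0$ near $-\infty$ and to $L$ near $+\infty$. One should think of $X(m)$ as the position of the vehicle with label $m$. Its shifts are $\tau_\theta X:=X(\cdot-\theta)$. For a family $\mathbf X=(X_e)_e$ and $\theta\in\mathbb R^N$, we put $\tau_\theta\mathbf X:=(\tau_{\theta_e}X_e)_e$.

Fix a junction $o$. A *counting* of $\mu\in\mathcal P_0$ is a family $F_e(x)=c_e+\mu|_e((0,x])$, with real constants $c_e$, such that
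$$\sum_{e\text{ leaving }j}F_e(0)=\sum_{e\text{ entering }j}F_e(L_e)\qquad\text{for every junction }j\ne o. \tag{1}$$
Since $\mathcal N$ is connected, countings exist and are unique up to adding a circulation. A counting defines the profiles
$$X_e(m):=|\{x\in(0,L_e):F_e(x)<m\}|,$$
and adding a circulation $c$ turns $\mathbf X$ into $\tau_c\mathbf X$. The next lemma is a network analogue of the formula in [6].

**Lemma 1.** *Let $1\le p<\infty$ and $\mu,\nu\in\mathcal P_0$. Let $d_p(\mu,\nu)$ be the infimum of $\|\mathbf X-\mathbf Y\|$, where $\mathbf X$ and $\mathbf Y$ come from countings of $\mu$ and $\nu$. Then*
$$d_p\le W_p\le (N+2)^{1-1/p}\,d_p .$$

*Proof.* (i) Move each parcel of an optimal plan along a shortest route, and cut the routes at the junctions. The pieces on road $e$ form a plan between measures
$$\mu|_e+a_e\delta_0+a'_e\delta_{L_e}\qquad\text{and}\qquad\nu|_e+b_e\delta_0+b'_e\delta_{L_e}.$$
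Since $t\mapsto t^p$ is superadditive, the costs of these plans add up to at most $W_p^p$.

Given a counting $F$ of $\mu$, choose cumulative functions $\tilde F_e$ of $\nu$ with $F_e(0)-\tilde F_e(0)=a_e-b_e$. Then $F_e(L_e)-\tilde F_e(L_e)=b_e'-a_e'$. Every parcel which reaches a junction also leaves it, so $\tilde F$ satisfies (1). On the interval $(F_e(0)-a_e,F_e(L_e)+a'_e)$, the profiles $X_e,Y_e$ are the quantile functions of the two measures above, and outside it they agree. Optimality of the monotone rearrangement gives $d_p\le W_p$.

(ii) Take any countings $F,\tilde F$. Build a directed graph whose nodes are the junctions, one source for each atom of $\mu$, and one sink for each atom of $\nu$. For each bounded maximal interval on which $(X_e,Y_e)$ is constant, add an arc from the point $X_e$ to the point $Y_e$, carrying a flow equal to the length of the interval.

The sources emit $\mu$ and the sinks absorb $\nu$. The net flow into road $e$ is $F_e(0)-\tilde F_e(0)$ at its initial end and $\tilde F_e(L_e)-F_e(L_e)$ at its final end. Hence flow is conserved at the junctions $j\neq o$ by (1), and at $o$ because the masses are equal.

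Decompose the flow into simple paths and cycles, and discard the cycles. The paths define a plan from $\mu$ to $\nu$, and each has at most $V+1$ arcs. By Hölder's inequality the plan costs at most $(V+1)^{p-1}\|\mathbf X-\mathbf Y\|^p$. ∎

## 3 Comparing traffic states by coordinates

Our main result is the following.

**Theorem 1.** *For every $1\le p<\infty$ there is a constant $C_p$ with the following property. For every finite connected network with $N$ roads and every $M>0$, there is a map $\Phi_p:\mathcal P\to L^p(0,1)$ such that*
$$\|\Phi_p(\mu)-\Phi_p(\nu)\|\le W_p(\mu,\nu)\le C_pN^3\,\|\Phi_p(\mu)-\Phi_p(\nu)\|\qquad\text{for all }\mu,\nu\in\mathcal P .$$

On a single road the same coordinates work for all $p$. The next result identifies the networks that share this property.

**Theorem 2.** *(i) If $\mathcal N$ has no cycle, there is one map $\Phi$ from $\mathcal P$ to the functions on $N$ copies of $\mathbb R$ such that, for all $1\le q<\infty$,*
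$$\|\Phi(\mu)-\Phi(\nu)\|_{L^q}\le W_q(\mu,\nu)\le(N+2)\|\Phi(\mu)-\Phi(\nu)\|_{L^q}.$$

*(ii) If $\mathcal N$ has a cycle and $1\le p_0<p<p_1<\infty$, then no map $\Phi$ from $\mathcal P$ to the measurable functions on a measure space makes $\|\Phi(\mu)-\Phi(\nu)\|_{L^q}$ equivalent to $W_q(\mu,\nu)$, up to constant factors, for all three exponents $q=p_0,p,p_1$.*

Theorem 1 also determines all the Lebesgue spaces in which coordinates can be found.

**Corollary 1.** *Let $1\le p,q<\infty$. On any finite connected network, $(\mathcal P,W_p)$ embeds bi-Lipschitzly into $L^q$ if and only if $p\in\{2,q\}$ or $q\le p\le2$.*

*Proof.* It is known that $L^p$ embeds isometrically into $L^q$ in the listed cases, and that in all other cases the finite subsets of the spaces $\ell^p_n$ do not embed into $L^q$ with uniformly bounded distortion; see the introduction of [14]. Sufficiency thus follows from Theorem 1.

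For necessity, fix $y_1<\dots<y_n$ inside the middle third of a road. For small $\varepsilon>0$, the map $\mathbf z\mapsto\pi[\mathbf y+\varepsilon\mathbf z]$ multiplies all distances in a given finite subset of $\ell_n^p$ by $\varepsilon(M/n)^{1/p}$. ∎

**Remark 1 (relation between scales).** Suppose that $\pi[\mathbf y_n^\flat]$ and $\pi[\mathbf y_n^\sharp]$ converge weakly to $\rho^\flat dx$ and $\rho^\sharp dx$. By Theorem 1 their coordinates converge strongly in $L^p$. Hence the microscopic comparison $\|\Phi_p(\pi[\mathbf y^\flat_n])-\Phi_p(\pi[\mathbf y^\sharp_n])\|$ tends to the macroscopic one, however the vehicles have been reordered at junctions.

**Remark 2 (size of the network).** Some growth in $N$ is unavoidable. The states $M\delta_x$ form a rescaled copy of $\mathcal N$, and bounded-degree expanders need distortion at least $c\,(\log N)/p$ in $L^p$ [15].

## 4 Coordinates on a single road with unknown shift

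In this section $1<p<\infty$, and $X,Y$ are profiles on a road of length $L$. We construct coordinates for the distance $\inf_\theta\|\tau_\theta X-Y\|$. Only differences of coordinates are required to be $p$-integrable.

### 4.1 Filling the gaps

Let $\lambda\in4^{\mathbb Z}$. Put $P(m):=\frac\lambda2m^2-\int_{-\infty}^mX$, let $\check P$ be the convex envelope of $P$, and define
$$O_\lambda=O_\lambda(X):=\{P>\check P\},\qquad X^\lambda(m):=\lambda m-\check P'(m).$$
The function $P$ is superlinear and consists of finitely many arcs of parabola, joined at concave corners. No corner touches $\check P$. Each component of $O_\lambda$ is a bounded interval which contains a corner and on which $\check P$ is affine.

It follows that $\check P$ is $C^1$ and $X^\lambda$ is continuous. Moreover $X^\lambda=X$ outside $O_\lambda$, and $X^\lambda$ has slope $\lambda$ on $O_\lambda$ and slope $0$ a.e. elsewhere. In particular $|O_\lambda|=L/\lambda$.

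In traffic terms, mass has been spread into the gaps until the density is at least $1/\lambda$ everywhere. The operation is an isotonic regression [16]. We use the family $(X^\lambda)_\lambda$ in the manner of a Calderón–Zygmund decomposition [17].

Let $\mathfrak M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^p(\mathbb R)$ because $p>1$ [17].

**Lemma 2.** *(i) We have $O_{4\lambda}\subset O_\lambda$, and $|O_{4\lambda}\cap I|\le|I|/2$ for every bounded interval $I$ with an endpoint outside $O_\lambda$.*

*(ii) We have $|X^\lambda-Y^\lambda|\le\mathfrak M(X-Y)$.*

*Proof.* (i) A point $a$ lies outside $O_\lambda$ if and only if $P$ has a supporting line at $a$. This means that $X$ is continuous at $a$ and
$$\int_a^m(X-X(a))\le\frac\lambda2(m-a)^2\qquad\text{for all }m .$$
The condition weakens as $\lambda$ grows, which gives the inclusion.

By symmetry, consider $I=(a,a+t)$ with $a\notin O_\lambda$. Taking $m=a+2t$ gives $X(a+t)-X(a)\le2\lambda t$. If $a+t\notin O_{4\lambda}$, then
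$$4\lambda|O_{4\lambda}\cap I|=X^{4\lambda}(a+t)-X^{4\lambda}(a)=X(a+t)-X(a)\le2\lambda t .$$
Otherwise, extend $I$ to the end of the component of $O_{4\lambda}$ containing $a+t$. This can only increase the ratio $|O_{4\lambda}\cap I|/|I|$.

(ii) The max–min formula for the slope of a convex envelope [16] reads
$$\check P'(m)=\sup_{a<m}\,\inf_{b>m}\frac{P(b)-P(a)}{b-a}.$$
Replacing $X$ by $Y$ changes each quotient by at most $\mathfrak M(X-Y)(m)$. ∎

**Lemma 3.** *Put $D:=X-Y$, $D_\lambda:=X^\lambda-Y^\lambda$ and $U_\lambda:=O_\lambda(X)\cup O_\lambda(Y)$. Then*
$$\sum_\lambda\int_{U_\lambda}\big(|D_\lambda|^p+|D_{4\lambda}|^p\big)\ \lesssim\ \|D\|^p\ \lesssim\ \sum_\lambda\|D_{4\lambda}-D_\lambda\|^p .$$

*Proof.* On each component of $O_\lambda=O_\lambda(X)$ the function $D_\lambda$ is nondecreasing. Within the component, every set $\{|D_\lambda|>t\}$ is therefore the disjoint union of an initial and a final segment. By Lemma 2(i), at least half of it lies outside $O_{4\lambda}$. Integrating in $t$ and using Lemma 2(ii), we get
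$$\int_{O_\lambda}|D_\lambda|^p\le2\int_{O_\lambda\setminus O_{4\lambda}}(\mathfrak MD)^p .$$
We also have
$$\int_{O_\lambda}|D_{4\lambda}|^p\le\int_{O_\lambda\setminus O_{4\lambda}}(\mathfrak MD)^p+\int_{O_{4\lambda}}|D_{4\lambda}|^p .$$
The sets $O_\lambda\setminus O_{4\lambda}$ are disjoint. Summing over $\lambda$, and repeating the argument for $Y$, gives the first inequality.

As $\lambda\to\infty$ we have $D_\lambda\to D$ in $L^p$, since $|U_\lambda|\le 2L/\lambda$. As $\lambda\to0$ we have $D_\lambda\to0$ pointwise, because $D_\lambda$ is $\lambda$-Lipschitz and is dominated by $\mathfrak MD$, which vanishes at infinity. By dominated convergence, $D_\lambda\to0$ in $L^p$ as well. Since $D_{4\lambda}=D_\lambda$ outside $U_\lambda$, convexity gives
$$\|D\|^p=\sum_\lambda\int\big(|D_{4\lambda}|^p-|D_\lambda|^p\big)\le p\sum_\lambda\int_{U_\lambda}|D_{4\lambda}|^{p-1}|D_{4\lambda}-D_\lambda| .$$
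By Hölder's inequality and the first part, the right-hand side is $\lesssim\|D\|^{p-1}\big(\sum_\lambda\|D_{4\lambda}-D_\lambda\|^p\big)^{1/p}$. ∎

### 4.2 Amplitude and phase

Let $\Omega:=4^{\mathbb Z}\times(0,L)$, with the measure $d\omega=\lambda^{p-1}dx$ on the sheet of index $\lambda$. For all but finitely many $x$, there is exactly one $m\in O_\lambda(X)$ with $X^\lambda(m)=x$. We define
$$f_X(\lambda,x):=m,\qquad u_X(\lambda,x):=\frac{X^{4\lambda}(m)-X^\lambda(m)}{\lambda},\qquad h_X:=|u_X| ,$$
and call $f_X$ the phase and $u_X$ the amplitude. Shifts act on them by
$$u_{\tau_\theta X}=u_X,\qquad f_{\tau_\theta X}=f_X+\theta. \tag{2}$$

**Proposition 1.** *For all profiles $X,Y$,*
$$\|X-Y\|^p\approx Q(X,Y):=\|u_X-u_Y\|^p+\int_\Omega\min(h_X,|f_X-f_Y|)^p\,d\omega .$$

*Proof.* Fix $\lambda$ and write $g_X:=X^{4\lambda}-X^\lambda$, so that $g_X-g_Y=D_{4\lambda}-D_\lambda$. The function $g_Y$ vanishes outside $O_\lambda(Y)$ and has slope $3\lambda$ or $-\lambda$ inside. Hence
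$$|g_Y(m_1)-g_Y(m_2)|\le3|Y^\lambda(m_1)-Y^\lambda(m_2)|\le3\lambda|m_1-m_2|. \tag{3}$$
For a.e. $m\in O_\lambda(X)$, put $m':=f_Y(\lambda,X^\lambda(m))$. Then $D_\lambda(m)=Y^\lambda(m')-Y^\lambda(m)$. Set
$$q_\lambda(m):=|g_X(m)-g_Y(m')|+\min\big(|g_X(m)|,\lambda|m-m'|\big).$$
The substitution $x=X^\lambda(m)$, $dx=\lambda\,dm$, shows that $Q(X,Y)\approx\sum_\lambda\int_{O_\lambda(X)}q_\lambda^p\,dm$.

(i) By (3), the first term of $q_\lambda$ is at most $|D_{4\lambda}|+4|D_\lambda|$. For the second term there are two cases. If the segment between $m$ and $m'$ lies in $O_\lambda(Y)$, then $\lambda|m-m'|=|D_\lambda(m)|$. Otherwise the segment contains a zero of $g_Y$. Then (3) gives $|g_Y(m)|\le3|D_\lambda(m)|$, and so $|g_X(m)|\le|D_{4\lambda}(m)|+4|D_\lambda(m)|$.

In both cases $q_\lambda\le2|D_{4\lambda}|+8|D_\lambda|$. Lemma 3 yields $Q(X,Y)\lesssim\|X-Y\|^p$.

(ii) Suppose that $g_X(m)\neq0$ and $|g_X(m)|\ge|g_Y(m)|$. Then $m\in O_\lambda(X)$, and by (3)
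$$|g_X(m)-g_Y(m)|\le\min\big(2|g_X(m)|,\ |g_X(m)-g_Y(m')|+3\lambda|m-m'|\big)\le3q_\lambda(m).$$
At the other points where $g_X\ne g_Y$, exchange $X$ and $Y$. Lemma 3 gives $\|X-Y\|^p\lesssim Q(X,Y)+Q(Y,X)$. Finally $Q(Y,X)\lesssim Q(X,Y)$, because $h_Y\le h_X+|u_X-u_Y|$. ∎

For $\vartheta>0$ put $\psi_X(\vartheta):=\int_\Omega\min(h_X,\vartheta)^p\,d\omega$. We claim that
$$\|\tau_\vartheta X-X\|^p\approx\psi_X(\vartheta)\approx\vartheta^p\,|\{h_X>\vartheta\}| . \tag{4}$$
The first relation is Proposition 1 with $Y=\tau_\vartheta X$. Since $X$ is monotone, $\|\tau_\vartheta X-X\|^p$ is superadditive in $\vartheta$. It is also positive and at most $L^p\vartheta$. Thus
$$0<\psi_X(\vartheta)\lesssim L^p\vartheta,\qquad\psi_X(k\vartheta)\gtrsim k\,\psi_X(\vartheta)\quad(k\ge1). \tag{5}$$
Choose $k=k(p)$ so that $\psi_X(k\vartheta)\ge2\psi_X(\vartheta)$. From $\psi_X(k\vartheta)\le\psi_X(\vartheta)+(k\vartheta)^p|\{h_X>\vartheta\}|$ we get $\psi_X(\vartheta)\lesssim\vartheta^p|\{h_X>\vartheta\}|$. The reverse inequality is trivial, so (4) holds.

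### 4.3 Weights

A phase is informative only up to the size of its amplitude. We therefore sort the points of $\Omega$ by decreasing amplitude and group them into overlapping bands of measure about $s$. From now on, $r$ and $s$ range over $2^{\mathbb Z}$.

Let $\beta_r$ be the tent function which vanishes outside $(r/2,2r)$, equals $1$ at $r$, and is affine on $[r/2,r]$ and on $[r,2r]$. At each $h>0$ at most two tents are nonzero, and they sum to $1$. Moreover
$$\sum_rr\,|\beta_r(h)-\beta_r(h')|\le3|h-h'| . \tag{6}$$
Let $Z:=\Omega\times2^{\mathbb Z}$, with counting measure on the second factor. We write $z=(\omega,r(z))$ and regard functions on $\Omega$ as functions on $Z$. Define
$$\beta_X(z):=\beta_{r(z)}(h_X(\omega)),\qquad d\sigma_X:=\beta_X^p\,dz,$$
$$E_X(r):=\sigma_X\{z:r(z)\ge r\},\qquad S_X(z):=E_X(r(z)).$$
For every measurable $t\ge0$ on $\Omega$ we have
$$\int_Z\min(r,t)^p\,d\sigma_X\approx\int_\Omega\min(h_X,t)^p\,d\omega , \tag{7}$$
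and for every $r$ we have
$$2^{1-p}|\{h_X\ge r\}|\le E_X(r)\le|\{h_X>r/2\}| . \tag{8}$$
By (4), $E_X(r)\approx r^{-p}\psi_X(r)$. Hence $E_X$ is positive and finite, and by (5) it tends to $0$ as $r\to\infty$. Also $E_X(r/2)\le AE_X(r)$ for some $A=A(p)\geq1$.

By the definition of $S_X$, we have $\sigma_X\{S_X\le a\}\le a$ for every $a>0$. If $s<\sigma_X(Z)$, let $r_s$ be the smallest $r$ with $E_X(r)\le s$. Then
$$\{S_X\le s\}=\{r\ge r_s\},\qquad s/A<\sigma_X\{S_X\le s\}\le s,\qquad s\,r_s^p\approx\psi_X(r_s). \tag{9}$$

Fix a Lipschitz function $\eta$ with values in $[0,1]$, equal to $1$ on $[\frac1{4A},2]$ and supported in $[\frac1{8A},4]$. The weights are
$$w_{X,s}:=\beta_X\,\eta(S_X/s).$$
By (2), they do not change when $X$ is shifted.

**Lemma 4.** *(i) We have $\|w_{X,s}\|^p\le4s$ and $\sum_sw_{X,s}^p\lesssim\beta_X^p$. If $s<\sigma_X(Z)$, then $\|w_{X,s}\|^p\approx s$.*

*(ii) We have $\sum_s\|r\,(w_{X,s}-w_{Y,s})\|^p\lesssim\|u_X-u_Y\|^p$, where $r$ stands for the function $r(z)$.*

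*Proof.* Part (i) follows from the choice of $\eta$ and the above bounds on $\sigma_X\{S_X\le a\}$. For (ii), note that for $a,b>0$
$$\sum_s|\eta(a/s)-\eta(b/s)|^p\lesssim\min\big(1,|\log(b/a)|\big)^p\lesssim\frac{|a^{1/p}-b^{1/p}|^p}{a}.$$
Fix $r$, and put $a=E_X(r)$ and $b=E_Y(r)$. On the sheet $\{r(z)=r\}$,
$$w_{X,s}-w_{Y,s}=\beta_X\big(\eta(a/s)-\eta(b/s)\big)+(\beta_X-\beta_Y)\,\eta(b/s).$$
The integral of $\beta_X^p$ over this sheet is at most $a$. By the triangle inequality, $|a^{1/p}-b^{1/p}|^p\le\int_{\{r(z)\ge r\}}|\beta_X-\beta_Y|^p$. The sheet therefore contributes $\lesssim r^p\int_{\{r(z)\ge r\}}|\beta_X-\beta_Y|^p$ to the sum in (ii).

Summing over $r$ gives $\lesssim\int_Zr(z)^p|\beta_X-\beta_Y|^p\,dz$. By (6), this is $\lesssim\|h_X-h_Y\|^p\le\|u_X-u_Y\|^p$. ∎

### 4.4 Removing the shift

To record a number $t$ with range of sensitivity $a>0$, we use the function $\iota_a(t)\in L^p(\mathbb R)$ given by
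$$\iota_a(t)(y):=a^{-1/p}(a-|y-t|)_+ ,$$
and we set $\iota_0:=0$. By scaling from the case $a=1$,
$$\|\iota_a(t)\|\approx a,\qquad\|\iota_a(t)-\iota_a(t')\|\approx\min(a,|t-t'|),\qquad\|\iota_a(t)-\iota_b(t)\|\lesssim|a-b| . \tag{10}$$
Writing $r=r(z)$ and $r'=r(z')$, define
$$\Pi_s(X)(z,z'):=s^{-1/p}\,w_{X,s}(z)\,w_{X,s}(z')\;\iota_{\min(r,r')}\big(f_X(z)-f_X(z')\big),$$
a function on $Z\times Z\times\mathbb R$. Put $\Pi(X):=\big(u_X,(\Pi_s(X))_s\big)$. By (2), $\Pi$ is invariant under shifts. Passing to pairs in order to cancel a common phase is a familiar device in Hilbert spaces; see Cahill et al. [18].

**Proposition 2.** *For all profiles $X,Y$, we have $\|\Pi(X)-\Pi(Y)\|\approx\min_\theta\|\tau_\theta X-Y\|$.*

*Proof.* The minimum exists by continuity and coercivity. The proof has four steps.

(A) *Reduction to phases.* Put $t:=f_Y-f_X$ and
$$I_s:=\frac1s\iint w_{X,s}(z)^p\,w_{X,s}(z')^p\,\min\big(r,r',|t(z)-t(z')|\big)^p\,dz\,dz' .$$
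In $\Pi_s(Y)$, replace the weights of $Y$ by those of $X$. By (10) and Lemma 4(i), the change has norm $\lesssim\|r(w_{X,s}-w_{Y,s})\|$. The result is at distance $\approx I_s^{1/p}$ from $\Pi_s(X)$. By Lemma 4(ii),
$$\|\Pi(X)-\Pi(Y)\|^p\approx\|u_X-u_Y\|^p+\sum_sI_s . \tag{11}$$

(B) *Upper bound.* We have
$$\min(r,r',|t(z)-t(z')|)\le\min(r,|t(z)|)+\min(r',|t(z')|).$$
So Lemma 4(i) gives $\sum_sI_s\lesssim\int\min(r,|t|)^p\,d\sigma_X$. By (7) and Proposition 1, $\|\Pi(X)-\Pi(Y)\|\lesssim\|X-Y\|$. By invariance, $X$ may be replaced on the right by any of its shifts.

(C) *One shift for each band.* We drop the subscript $X$. Let $\Delta>0$ be any number such that $\Delta^p$ is at least the right-hand side of (11). Put $\Sigma:=\{s:s<\sigma(Z)\}$ and
$$B_s:=\{s/(4A)<S\le s\},\qquad B'_s:=\{s<S\le2s\}.$$
On both sets $\eta(S/s)=1$. For $s\in\Sigma$, (9) shows that $\sigma(B_s\cap B_{2s})\ge s/(2A)$, that $r\ge r_s$ on $B_s$, and that $r<r_s$ on $B_s'$.

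Choose $z\in B_s$ at which the inner integral in $I_s$ does not exceed its $\sigma$-average over $B_s$. Setting $\theta_s:=t(z)$, we obtain
$$\int_{B_s}\min(r_s,|t-\theta_s|)^p\,d\sigma+\int_{B'_s}\min(r,|t-\theta_s|)^p\,d\sigma\le2A\,I_s . \tag{12}$$
If $2s\in\Sigma$, the triangle inequality on $B_s\cap B_{2s}$ then gives
$$s\min(r_{2s},|\theta_s-\theta_{2s}|)^p\lesssim I_s+I_{2s}\le\Delta^p . \tag{13}$$

(D) *One shift for all bands.* Let $K_1=K_1(p)$ be a large constant, and let $s_*$ be the largest $s\in\Sigma$ with $\psi(r_s)\ge K_1\Delta^p$. It exists by (5): we have $r_s\to\infty$ as $s\to0$ and, if $\Sigma$ is unbounded, $r_s\to0$ as $s\to\infty$.

For $2s\le s_*$ we have $s\,r_{2s}^p\approx\psi(r_{2s})\ge K_1\Delta^p$. If $K_1$ is large enough, the minimum in (13) must therefore be $|\theta_s-\theta_{2s}|$. Put $\theta:=\theta_{s_*}$. For $s\le s_*$,
$$s^{1/p}|\theta_s-\theta|\lesssim\sum_{s\le s'<s_*}(s/s')^{1/p}\,(I_{s'}+I_{2s'})^{1/p}.$$
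Young's convolution inequality gives $\sum_{s\le s_*}s|\theta_s-\theta|^p\lesssim\Delta^p$. The sets $B_s'$ with $s\le s_*$ partition $\{S\le2s_*\}$, and $\sigma(B_s')\le2s$. Together with (12), this yields
$$\int_{\{S\le2s_*\}}\min(r,|t-\theta|)^p\,d\sigma\lesssim\Delta^p .$$
If $2s_*\notin\Sigma$, the domain of integration is all of $Z$. Otherwise its complement is $\{r<r_{2s_*}\}$, and by (7) and the maximality of $s_*$,
$$\int_{\{r<r_{2s_*}\}}r^p\,d\sigma\lesssim\psi(r_{2s_*})<K_1\Delta^p .$$
In either case (2) and (7) give $Q(\tau_\theta X,Y)\lesssim\Delta^p$. Proposition 1 concludes the proof. ∎

## 5 Coordinates on a road network

### 5.1 Flows through cuts

We still assume $1<p<\infty$. The coordinates $\Pi(X_e)$ forget all shifts, whereas by Lemma 1 only circulations should be forgotten. We now recover the net flows through cuts. To keep the constants polynomial in $N$, only a few cuts are used for each band, and they are selected by the state itself.

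Let $h_X^{\downarrow}$ be the decreasing rearrangement of $h_X$ on $(0,\infty)$. With $K:=2^{p+2}$, put
$$R_{X,s}:=\frac1{Ks}\int_{Ks}^{2Ks}h_X^{\downarrow}.$$
Rearrangement does not increase the $L^p$-distance between nonnegative functions whose positive superlevel sets have finite measure [19, Theorem 3.5]. By Jensen's inequality,
$$\sum_ss\,|R_{X,s}-R_{Y,s}|^p\le\|u_X-u_Y\|^p . \tag{14}$$
If $R_{X,s}>0$, then $|\{h_X\ge R_{X,s}\}|\ge Ks$. By (8), $E_X(r)\ge8s$ for all $r\le R_{X,s}$. Therefore
$$R_{X,s}>0\quad\Longrightarrow\quad w_{X,s}=0\ \text{ on }\{r\le R_{X,s}\}\quad\text{and}\quad\|w_{X,s}\|^p\approx s. \tag{15}$$
In this case we set $\hat w_{X,s}:=w_{X,s}/\|w_{X,s}\|$.

Let $\mathbf X=(X_e)_e$ be a family of profiles. For $\xi>0$, keep only the roads with $R_{X_e,s}<\xi$, and let $\mathcal C_s(\xi)$ be the resulting partition of the junctions into connected components. For a nonempty proper subset $J$ of the junctions, define
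$$a_{J,s}(\mathbf X):=|\{\xi>0:J\in\mathcal C_s(\xi)\}| .$$
The partition coarsens as $\xi$ grows. It changes at most $V-1$ times, so for each $s$ at most $2V$ sets have $a_{J,s}(\mathbf X)>0$. Moreover,
$$a_{J,s}(\mathbf X)\le\min_{e\in\partial J}R_{X_e,s},\qquad|a_{J,s}(\mathbf X)-a_{J,s}(\mathbf Y)|\le\sum_e|R_{X_e,s}-R_{Y_e,s}| . \tag{16}$$
The second inequality holds because the two partitions coincide unless $\xi$ lies between $R_{X_e,s}$ and $R_{Y_e,s}$ for some $e$.

With one variable $z_e$ for each $e\in\partial J$, define
$$\Gamma_{J,s}(\mathbf X):=s^{1/p}\prod_{e\in\partial J}\hat w_{X_e,s}(z_e)\;\cdot\;\iota_{a_{J,s}(\mathbf X)}\Big(\sum_{e\in\partial J}\epsilon_{J,e}\,f_{X_e}(z_e)\Big),$$
understood as $0$ if $a_{J,s}(\mathbf X)=0$. Put $\Gamma:=(\Gamma_{J,s})_{J,s}$. By (2) and (10),
$$\|\Gamma_{J,s}(\tau_\theta\mathbf X)-\Gamma_{J,s}(\mathbf X)\|\approx s^{1/p}\min\big(a_{J,s}(\mathbf X),|\theta(J)|\big). \tag{17}$$
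In particular, $\Gamma$ is invariant under circulations.

**Lemma 5.** *(i) We have $\|\Gamma(\mathbf X)-\Gamma(\mathbf Y)\|\lesssim N\|\mathbf X-\mathbf Y\|$.*

*(ii) For every $\theta\in\mathbb R^N$ there is a circulation $c$ such that*
$$\|\tau_\theta\mathbf X-\tau_c\mathbf X\|\lesssim N^{1+1/p}\,\|\Gamma(\tau_\theta\mathbf X)-\Gamma(\mathbf X)\| .$$

*Proof.* (i) Put
$$\delta_{e,s}:=s^{1/p}|R_{X_e,s}-R_{Y_e,s}|+\|r(w_{X_e,s}-w_{Y_e,s})\|+\big\|(w_{X_e,s}+w_{Y_e,s})\min(r,|f_{X_e}-f_{Y_e}|)\big\| .$$
By (14), Lemma 4, (7) and Proposition 1, we have $\sum_s\delta_{e,s}^p\lesssim\|X_e-Y_e\|^p$.

Fix $J$ and $s$. By symmetry, assume $a:=a_{J,s}(\mathbf X)\le a_{J,s}(\mathbf Y)$. We turn $\Gamma_{J,s}(\mathbf Y)$ into $\Gamma_{J,s}(\mathbf X)$ in three moves.

1. Replace $a_{J,s}(\mathbf Y)$ by $a$. By (10) and (16), this costs $\lesssim\sum_e\delta_{e,s}$. If $a=0$ we are done.
2. Replace the normalized weights one at a time. Road $e$ costs $\lesssim s^{1/p}a\|\hat w_{X_e,s}-\hat w_{Y_e,s}\|\lesssim a\|w_{X_e,s}-w_{Y_e,s}\|\le\delta_{e,s}$. Here we used that, by (15) and (16), both weights have norm $\approx s^{1/p}$ and are supported in $\{r>a\}$.
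3. Replace the phases one at a time. By (10), road $e$ costs $\lesssim s^{1/p}\|\hat w_{X_e,s}\min(a,|f_{X_e}-f_{Y_e}|)\|\lesssim\delta_{e,s}$.

For each $s$, at most $4V$ sets $J$ contribute. Hence
$$\|\Gamma(\mathbf X)-\Gamma(\mathbf Y)\|^p\lesssim V\sum_s\Big(\sum_e\delta_{e,s}\Big)^p\lesssim N^p\|\mathbf X-\mathbf Y\|^p .$$

(ii) Put $G:=\|\Gamma(\tau_\theta\mathbf X)-\Gamma(\mathbf X)\|$, and take any set $J_0$ with $\vartheta:=|\theta(J_0)|>0$. Let $e_0\in\partial J_0$ minimize $|\{h_{X_e}>\vartheta\}|$, and let $s$ be the largest dyadic number with $2Ks<|\{h_{X_{e_0}}>\vartheta\}|$. Then $R_{X_e,s}\ge\vartheta$ for all $e\in\partial J_0$. By (4),
$$s\,\vartheta^p\approx\|\tau_\vartheta X_{e_0}-X_{e_0}\|^p .$$

For $\xi\le\vartheta$, the set $J_0$ is a union of classes of $\mathcal C_s(\xi)$. This partition is constant on some subinterval of $(0,\vartheta]$ of length at least $\vartheta/V$. By additivity, one of its classes $J\subset J_0$ has $|\theta(J)|\ge\vartheta/V$, and this class also has $a_{J,s}(\mathbf X)\ge\vartheta/V$. By (17), $G\gtrsim s^{1/p}\vartheta/V$. Thus
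$$\|\tau_\vartheta X_{e_0}-X_{e_0}\|\le C_1VG$$
for a constant $C_1=C_1(p)$.

Give road $e$ the capacity $\kappa_e:=\max\{\kappa\ge0:\|\tau_\kappa X_e-X_e\|\le C_1VG\}$. We have shown that $|\theta(J_0)|\le\max_{e\in\partial J_0}\kappa_e$ for every nonempty proper $J_0$. Let $T$ be a spanning tree of maximal total capacity. By Section 2.1, $|\theta^T_e|\le\kappa_e$ for all $e$. The circulation $c:=\theta-\theta^T$ then satisfies
$$\|\tau_\theta\mathbf X-\tau_c\mathbf X\|=\|\tau_{\theta^T}\mathbf X-\mathbf X\|\le N^{1/p}C_1VG .\qquad∎$$

### 5.2 Proof of Theorem 1

We first construct a map $\Phi$ on $\mathcal P_0$.

(i) *The case $p>1$.* Let $\mathbf X$ come from a counting of $\mu$, and put
$$\Phi(\mu):=\big((\Pi(X_e))_e,\ N^{-1}\Gamma(\mathbf X)\big).$$
This does not depend on the counting. Let $\mathbf Y$ come from a counting of $\nu$, and put $\Delta:=\|\Phi(\mu)-\Phi(\nu)\|$. Proposition 2, Lemma 5(i) and Lemma 1 give $\Delta\lesssim d_p(\mu,\nu)\le W_p(\mu,\nu)$.

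Conversely, Proposition 2 provides $\theta\in\mathbb R^N$ with $\|\tau_\theta\mathbf X-\mathbf Y\|\lesssim\Delta$. By Lemma 5(i),
$$\|\Gamma(\tau_\theta\mathbf X)-\Gamma(\mathbf X)\|\le\|\Gamma(\tau_\theta\mathbf X)-\Gamma(\mathbf Y)\|+\|\Gamma(\mathbf Y)-\Gamma(\mathbf X)\|\lesssim N\Delta .$$
With the circulation $c$ of Lemma 5(ii), we get
$$d_p(\mu,\nu)\le\|\tau_c\mathbf X-\tau_\theta\mathbf X\|+\|\tau_\theta\mathbf X-\mathbf Y\|\lesssim N^{2+1/p}\Delta .$$
Lemma 1 now gives $W_p(\mu,\nu)\lesssim N^3\Delta$.

(ii) *The case $p=1$.* Here a linear construction in the spirit of [3–5] suffices. Let $T$ be a spanning tree of minimal length, and let $\bar F_e$ be the mean of $F_e$ over road $e$. Put
$$\Phi(\mu):=\big((F_e-\bar F_e)_e,\ (L_e\,\bar F(J_e))_{e\in T}\big),$$
which does not depend on the counting $F$.

Let $H$ be the difference of countings of $\mu$ and $\nu$. Then $\|\mathbf X-\mathbf Y\|=\|H\|$, since both measure the area between the same graphs. Each $e\in T$ is a shortest road of $\partial J_e$, so $L_e|\bar H(J_e)|\le\|H\|$. Thus $\|\Phi(\mu)-\Phi(\nu)\|\le(N+2)\,d_1(\mu,\nu)$.

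On the other hand, $H-\bar H+\bar H^T$ is again a difference of countings, and its norm is at most $\|\Phi(\mu)-\Phi(\nu)\|$. By Lemma 1, $d_1=W_1$, so both bounds follow.

(iii) *Conclusion.* Subtract $\Phi(\mu_0)$ for a fixed $\mu_0\in\mathcal P_0$, and rescale so that the map is 1-Lipschitz. It takes values in a separable $L^p$ space, which embeds isometrically into $L^p(0,1)$. It extends by continuity from $\mathcal P_0$ to $\mathcal P$, and both inequalities pass to the limit. ∎

### 5.3 The role of cycles

**Example 1 (a ring with many gap sizes).** Let $1\le p_0<p<p_1<\infty$, and define $\alpha\in(0,1)$ by $\frac1p=\frac{1-\alpha}{p_0}+\frac\alpha{p_1}$. Suppose that $\mathcal N$ has a cycle, and take a shortest one. On it, $\mathcal D_{\mathcal N}$ is the length of the shorter arc, since a shortcut would produce a shorter cycle.

Place $n=2^{2k+1}-2$ vehicles of mass $\ell=M/n$ on this cycle. Starting from a vehicle at a point $a$, arrange the gaps in consecutive groups $j=1,\dots,2k$, where group $j$ consists of $2^j$ gaps of length $g\,2^{-j/p}$. The number $g$ is fixed by the length of the cycle. Call this state $\mu$. Let $b$ be the point between groups $k$ and $k+1$, and put $\nu:=\mu-\ell\delta_a+\ell\delta_b$.

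We can pass from $\mu$ to $\nu$ by advancing the vehicles by one gap along either arc from $a$ to $b$. Hence
$$W_q(\mu,\nu)^q\le\ell g^q\min\Big(\sum_{j=1}^k2^{j(1-q/p)},\ \sum_{j=k+1}^{2k}2^{j(1-q/p)}\Big).$$
Use the first sum for $q=p_0$ and the second for $q=p_1$. In both cases $W_q\le Cg\,\ell^{1/q}2^{k(1/q-1/p)}$, with $C$ independent of $k$. So $W_{p_0}^{1-\alpha}W_{p_1}^\alpha\le Cg\,\ell^{1/p}$.

For $q=p$, some optimal plan is a matching of the vehicles. Following it from $a$, we find a chain of moves between occupied points which ends at $b$. These moves cover one of the two arcs, and each costs at least $\ell$ times the sum of the $p$-th powers of the gaps it crosses. Thus $W_p^p\ge\ell g^pk$, and
$$W_p(\mu,\nu)\ge C^{-1}k^{1/p}\;W_{p_0}(\mu,\nu)^{1-\alpha}\,W_{p_1}(\mu,\nu)^\alpha . \tag{18}$$

*Proof of Theorem 2.* (i) A tree has no nonzero circulation, so each $\mu\in\mathcal P_0$ has a unique counting. By Lemma 1, the map $\Phi(\mu):=\mathbf X$ has the stated bounds for every $q$. A weakly convergent sequence of states converges in every $W_q$, so the extension to $\mathcal P$ by continuity does not depend on $q$.

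(ii) Hölder's inequality gives $\|\cdot\|_{L^p}\le\|\cdot\|_{L^{p_0}}^{1-\alpha}\|\cdot\|_{L^{p_1}}^\alpha$. A map that worked for the three exponents would therefore imply $W_p\le C'\,W_{p_0}^{1-\alpha}W_{p_1}^\alpha$ on $\mathcal P$, for some constant $C'$. This contradicts (18) for large $k$. ∎

## 6 Conclusions

The ordered positions of the vehicles do not measure the Wasserstein distance on a network, but other coordinates do, up to a factor that is independent of the scale of observation. On a tree, one system of coordinates serves all exponents. When there is a cycle, coordinates still exist for every finite $p$, but they must depend on $p$.

Like $W_p$ itself, these coordinates do not distinguish individual drivers. We have not tried to make the constant $C_p$ small, and we make no claim about numerical efficiency. For fixed $p$, the best possible dependence on the size of the network lies between $\log N$ and $N^3$, and we have not determined it.
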